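# Does the copula of a generalized gamma convolution determine its marginals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Sklar's theorem, any copula can be combined with any marginals. We show that in the multivariate Thorin class the copula usually determines the marginals. Apart from comonotonic blocks, a finite gamma convolution is, up to units, the unique law of maximal Thorin mass among all generalized gamma convolutions with its copula. It can therefore be estimated from ranks alone. We also prove that a generic law of the class, in the sense of Baire, shares its copula only with its rescalings. If a bivariate density is singular on two rays, the only possible change of marginals is a common power. Examples built on gamma order statistics and on Clayton copulas, which turn out to be copulas of generalized gamma convolutions in every dimension, show that non-trivial changes do occur.

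## 1 Introduction

Generalized gamma convolutions go back to Thorin's work on infinite divisibility [18]. Bondesson developed their theory [5] and its multivariate extension [6]; see also [3, 15]. Laverny, Masiello, Maume-Deschamps and Rullière [13] made the multivariate class a statistical model by estimating its Thorin measure through Laguerre expansions. Other estimators followed in [12, 9].

Multivariate models are often fitted by treating the copula and the marginals separately. In their "no-bijection" remark, the authors of [13] observe that standardizing the marginals of a random vector does not correspond to standardizing those of its Thorin measure, and they doubt that such a separation is possible here. We ask whether the opposite is true: *does the copula of a generalized gamma convolution already determine its marginals, up to units?* Our answer has four parts.

- For finite gamma convolutions it does, with comonotonic blocks as the only exception. Any other law of the whole class with the same copula is a rescaling or has strictly smaller Thorin mass (Theorem 3.2.1).
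- For any bivariate law of the class whose density is singular on more than one ray, it does up to a common power (Theorem 3.1.1).
- For a generic law of the class, it does (Theorem 3.4.1).
- For some laws it does not, including a finite gamma convolution compared with non-finite ones (Theorems 4.1.1 and 4.2.1).

We found no earlier treatment of this question. Identifiability in the Thorin class has been considered when the full law is observed [9]. A similar question for elliptical generators is studied in [7]. The closest results concern post-nonlinear mixtures [17, 1, 14]. They compare two finite factor models with no more factors than coordinates, whereas our competing model may have a continuum of factors. The idea of deriving a functional equation from straight lines that must remain straight appears in [2], for the boundary of the support. Our lines are the singular rays of the density, which may lie inside the support. In dimension one, closure of the class under powers $q\ge1$ is a conjecture of Bondesson, for which a proof is proposed in [19]. We do not use it.

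Section 2 fixes notations and collects basic facts. Section 3 proves the uniqueness results, Section 4 investigates their sharpness, and Section 5 concludes. Auxiliary proofs are in Appendix A.

## 2 Gamma convolutions and their copulas

We write $|x|=\sum_j|x_j|$. Powers and exponentials of vectors are componentwise. The variable $G_a$ is gamma distributed with shape $a$ and unit scale, and $E_0,E_1,\dots$ are independent unit exponentials. The Fourier transform is $\hat f(\xi)=\int e^{i\langle\xi,w\rangle}f(w)\,dw$. In the plane, an *interior ray* is a set $\{(x,\lambda x):x>0\}$ with $0<\lambda<\infty$.

### 2.1 Definitions and basic facts

**Definition 2.1.1 ($\mathcal G_d$ and Thorin mass).** We write $X\in\mathcal G_d$ if no coordinate of $X$ is identically zero and
$$L_X(t):=\mathbb E e^{-\langle t,X\rangle}=\exp\Big(-\int\ln(1+\langle s,t\rangle)\,\nu(ds)\Big),\qquad t\in\mathbb R_+^d,\tag{1}$$
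for a measure $\nu$ on $\mathbb R_+^d\setminus\{0\}$ with $\int\ln(1+|s|)\,\nu(ds)<\infty$. The *Thorin mass* $\theta(X)\in(0,\infty]$ is the total mass of the Thorin measure $\nu$. If $\nu=\sum_{i=1}^n\alpha_i\delta_{s_i}$ with all $\alpha_i>0$, then $X$ is a *finite gamma convolution* with scale matrix $(s_{i,j})$.

The weak closure $\overline{\mathcal G}_d$ consists of the translates, by vectors of $\mathbb R_+^d$, of the laws (1), null coordinates being allowed. Finite gamma convolutions are dense in it [3, 15].

**Property 2.1.2 (Basic facts).** *Let $X\in\mathcal G_d$ have Thorin measure $\nu$ and mass $\theta$.*

1. *The support of $X$ is the closed convex cone generated by the support of $\nu$.*
2. *Tilting the law of $X$ by $e^{-\langle t,x\rangle}$, $t\in\mathbb R_+^d$, gives a law in $\mathcal G_d$.*
3. *If $\theta<\infty$, then $X=G_\theta M$ in law with $M$ independent of $G_\theta$, and $\mathbb P(|X|\le x)$ is regularly varying at $0$ with index $\theta$. In all cases, $\ln\mathbb P(|X|\le x)/\ln x\to\theta$ as $x\to0$.*
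4. *Each marginal has a positive $C^\infty$ density on $(0,\infty)$.*
5. *Let $\chi\in C_c^\infty(\mathbb R^d)$ and $b<\nu\{s:\langle s,\xi_0\rangle\ne0\}$. Then $\mathbb E[\chi(X)e^{i\langle\xi,X\rangle}]=O(|\xi|^{-b})$ at infinity in a conic neighborhood of $\xi_0$.*

*Proof.* See Appendix A. ∎

### 2.2 Laws with the same copula

**Definition 2.2.1 (Twins and rigidity).** A *twin* of $X\in\mathcal G_d$ is a vector $Y\in\mathcal G_d$ with the same copula. We realize it as
$$Y=\varphi(X)=(\varphi_1(X_1),\dots,\varphi_d(X_d)),\qquad\varphi_j=F_{Y_j}^{-1}\circ F_{X_j}.$$
It is a *rescaling* if all $\varphi_j$ are linear. We call $X$ *rigid* if all its twins are rescalings.

By Property 2.1.2, each $\varphi_j$ is an increasing $C^\infty$ diffeomorphism of $(0,\infty)$. It is regularly varying at $0$, with positive index, when both masses are finite. Point 3 also gives
$$\theta(Y)=\theta(X)/q\quad\text{if all }\varphi_j\text{ are regularly varying at }0\text{ with index }q>0.\tag{2}$$

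Join $j$ and $k$ when $X_j$ and $X_k$ are dependent, that is, when $\nu\{s_js_k>0\}>0$. The connected components of this graph are the *blocks* of $X$, and they are mutually independent. Comonotonic coordinates are proportional, by point 1.

A comonotonic block, including a single coordinate, can be replaced by $(T,\dots,T)$ for any independent $T\in\mathcal G_1$ without changing the copula. We call $X$ *non-degenerate* if it has no such block.

## 3 Recovering the marginals from the copula

### 3.1 Singularities of bivariate densities

For $X\in\mathcal G_2$, let $\Sigma(X)$ be the set of points of $(0,\infty)^2$ near which $X$ has no $C^\infty$ density.

**Theorem 3.1.1 (Twins are powers).** *Let $X\in\mathcal G_2$, and suppose that $\Sigma(X)$ is not contained in one ray. Then $X$ and any twin $Y$ have finite Thorin masses, and*
$$Y=(c_1X_1^q,\,c_2X_2^q),\qquad q=\theta(X)/\theta(Y),$$
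*for some $c_1,c_2>0$. The hypothesis holds whenever the Thorin measure of $X$ is finite and charges two interior rays.*

The proof needs three lemmas. We use the wave front set $\mathrm{WF}(P)$ of a law $P$. A pair $(x,\xi)$ with $\xi\neq0$ lies outside it when $\widehat{\chi P}$ decays rapidly in a conic neighborhood of $\xi$, for some test function with $\chi(x)\ne0$.

We recall three facts from [10, §§8.1–8.2]. The set $\mathrm{WF}(P)$ projects onto the singular support of $P$. It transforms as a set of covectors under diffeomorphisms. Finally, for laws on $\mathbb R_+^2$,
$$\mathrm{WF}(P'*P'')\subset\{(x'+x'',\xi):x'\in\operatorname{supp}P',\ (x'',\xi)\in\mathrm{WF}(P'')\}.\tag{3}$$

**Lemma 3.1.2 (Singularities are radial).** *Let $X\in\mathcal G_2$ have law $P$. Then $\langle x,\xi\rangle=0$ for all $(x,\xi)\in\mathrm{WF}(P)$. If $\theta(X)<\infty$, then $\Sigma(X)$ is a union of interior rays. If $\theta(X)=\infty$, it is contained in one ray.*

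*Proof.* Suppose first that $\theta<\infty$, and write $X=G_\theta M$. In the coordinates $r=x_1+x_2$, $u=x_1/r$, we have $P=\mu_r(du)\,dr$ with
$$\mu_r=\frac{r^{\theta-1}}{\Gamma(\theta)}\,\mathbb E\big[|M|^{-\theta}e^{-r/|M|}\,\delta_{M_1/|M|}\big].$$
This measure is holomorphic in $r$ for $\Re r>0$, with locally bounded total variation. By Cauchy's inequalities, all its derivatives in $r$ are locally bounded too. Integration by parts in $r$ then shows that covectors in $\mathrm{WF}(P)$ annihilate $\partial_r$. This is the first claim.

Suppose that $P$ is smooth near $(r_0,u_0)$. For a cutoff $\chi$ supported close enough to $u_0$, put $A(r,\tau)=\int\chi(u)e^{i\tau u}\mu_r(du)$. This function is holomorphic in $r$ and locally bounded, uniformly in $\tau\in\mathbb R$. On an interval around $r_0$ it is $O(|\tau|^{-N})$ for all $N$.

By the two-constants theorem, it is $O(|\tau|^{-\omega N})$ on each compact subset of the half-plane, with $\omega>0$ independent of $N$. The same follows for its derivatives in $r$. Hence $P$ is smooth along the whole ray $u=u_0$.

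Now let $\theta=\infty$. If $\nu$ has infinite mass outside every line through $0$, then $P$ is smooth by Property 2.1.2(5). Otherwise $\nu$ has infinite mass on such a line $\ell$ and finite mass outside it. Then $P=P'*P''$, where $P'$ is carried by $\ell$ and $P''$ has finite Thorin mass.

Let $(x,\xi)\in\mathrm{WF}(P)$. Property 2.1.2(5) gives $\xi\perp\ell$. By (3) and the finite case, $x=x'+x''$ with $x'\in\ell$ and $x''\perp\xi$. Thus $x\perp\xi$, and so $x\in\ell$. ∎

**Lemma 3.1.3 (Charged rays are singular).** *If $\theta(X)<\infty$, every interior ray charged by $\nu$ is contained in $\Sigma(X)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.1.4 (Singular rays stay straight).** *Let $\varphi(X)$ be a twin of $X\in\mathcal G_2$. If the ray of slope $\lambda$ lies in $\Sigma(X)$, then for some $\mu>0$,*
$$\varphi_2(\lambda x)=\mu\,\varphi_1(x),\qquad x>0.\tag{4}$$

*Proof.* Let $x$ be a point of the ray, and choose $(x,\xi)$ in the wave front set of $X$. The covector $(\xi_j/\varphi_j'(x_j))_j$ is in the wave front set of $\varphi(X)$ at $\varphi(x)$. By Lemma 3.1.2, $\xi$ is orthogonal to both $x$ and $(\varphi_j(x_j)/\varphi_j'(x_j))_j$. Hence
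$$\frac{x_1\varphi_1'(x_1)}{\varphi_1(x_1)}=\frac{x_2\varphi_2'(x_2)}{\varphi_2(x_2)}.$$
Integration along the ray gives (4). ∎

*Proof of Theorem 3.1.1.* By Lemma 3.1.2, $\theta(X)$ is finite and $\Sigma(X)$ contains two rays, with slopes $\lambda<\lambda'$. The set $\Sigma(Y)=\varphi(\Sigma(X))$ contains two points with the same abscissa, so $\theta(Y)$ is finite too. Therefore $\varphi_2$ is regularly varying at $0$, with some index $q>0$.

Put $\gamma=\lambda/\lambda'$. By (4) for both rays, $\varphi_2(\gamma x)/\varphi_2(x)$ is constant. Thus
$$\frac{\varphi_2(x)}{\varphi_2(1)}=\frac{\varphi_2(\gamma^nx)}{\varphi_2(\gamma^n)}\xrightarrow[n\to\infty]{}x^q.$$
Then (4) gives $\varphi_1$, and (2) gives $q$. The last assertion follows from Lemma 3.1.3. ∎

### 3.2 Finite gamma convolutions maximize the Thorin mass

**Theorem 3.2.1 (Maximal mass).** *Let $X$ be a non-degenerate finite gamma convolution, and let $Y\in\mathcal G_d$ be any twin. Then*
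$$\theta(Y)\le\theta(X),$$
*with equality if and only if $Y$ is a rescaling of $X$. In particular, every finite gamma convolution with the copula of $X$ is a rescaling of $X$.*

*Proof.* We start with $d=2$ and prove the following claim:

> Relation (4) holds for some $\lambda,\mu$. The maps $\varphi_j$ are regularly varying at $0$ with an index $q\ge1$, and they are linear if $q=1$.

Suppose that the Thorin measure of $X$ charges two interior rays. Then Theorem 3.1.1 applies. If $q<1$, then $Y_1=c_1X_1^q$ has all exponential moments. This is impossible, since the Lévy density of a variable in $\mathcal G_1$ is at least $ce^{-Cy}/y$. The claim follows in this case.

Otherwise exactly one interior ray is charged. After rescaling and possibly exchanging the coordinates,
$$X=(Z_0+Z_1,\ Z_0+Z_2),$$
where the $Z_j$ are independent univariate finite gamma convolutions with masses $a_0,a_2>0$ and $a_1\ge0$. Here $a_1=0$ means $Z_1=0$. By Lemmas 3.1.3 and 3.1.4, we may rescale $Y$ so that $\varphi_1=\varphi_2=:\psi$. Let $\nu'$ be the Thorin measure of $Y$, and let $\beta\in[0,\infty]$ be its mass outside the diagonal.

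*Step 1: the singularity on the diagonal gives $\beta\le a_1+a_2$.* Take a non-zero $\chi\ge0$ in $C_c^\infty(0,\infty)$ and put
$$I(\tau)=\mathbb E\big[\chi(X_1)\chi(X_2)e^{i\tau(Y_1-Y_2)}\big].$$
The cutoff is a test function of $Y$. By Property 2.1.2(5), $I(\tau)=O(\tau^{-b})$ for every $b<\beta$.

If $a_j>0$, the representation $Z_j=G_{a_j}M$, with $M$ bounded away from $0$, shows that the density of $Z_j$ is $x^{a_j-1}$ times an entire function that is positive at $0$. For $g\in C_c^\infty[0,\infty)$, Erdélyi's lemma [8, §2.8] states that
$$\tau^a\int_0^\infty y^{a-1}g(y)e^{\pm i\tau y}dy\longrightarrow\Gamma(a)e^{\pm i\pi a/2}g(0),$$
uniformly over bounded families of such $g$. The substitution $y=\psi(z+x)-\psi(z)$ gives
$$\tau^{a_j}\,\mathbb E\big[\chi(z+Z_j)e^{\pm i\tau(\psi(z+Z_j)-\psi(z))}\big]\longrightarrow c_j^\pm\,\chi(z)\,\psi'(z)^{-a_j},\qquad c_j^\pm\ne0,$$
locally uniformly in $z>0$. The convergence is in fact uniform. For large $z$ both sides vanish, and for small $z$ the cutoff keeps $Z_j$ away from $0$, so the expectation decays rapidly. The formula is trivial when $a_j=0$. Conditioning on $Z_0$, we obtain
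$$\tau^{a_1+a_2}I(\tau)\longrightarrow c_1^+c_2^-\,\mathbb E\big[\chi(Z_0)^2\psi'(Z_0)^{-a_1-a_2}\big]\ne0.$$
Hence $\beta\le a_1+a_2$.

*Step 2: the masses on the axes give $q\ge1$.* Let $W_1,W_2$ be the univariate variables whose Thorin measures are the restrictions of $\nu'$ to the two axes. Given $X_1\le x$, we have $Z_0\le x$ while $Z_2$ keeps its law. So the law of $Y_2$ given $Y_1\le y$ tends to that of $\psi(Z_2)$ as $y\to0$.

The law of $Y_2$ under the tilt $e^{-tY_1}$ is a mixture of these conditional laws. The mixing density is proportional to $e^{-ty}\mathbb P(Y_1\le y)$ and concentrates at $0$ as $t\to\infty$. On the other hand, the tilted Laplace transform of $Y_2$ is
$$\exp\Big(-\int\ln\Big(1+\frac{s_2\tau}{1+s_1t}\Big)\nu'(ds)\Big)\xrightarrow[t\to\infty]{}L_{W_2}(\tau).$$
Thus $W_2=\psi(Z_2)$ in law, and likewise $W_1=\psi(Z_1)$, with $\psi(0)=0$.

The mass of $W_2$ is positive, and it is finite by Step 1. Therefore $\psi=F_{W_2}^{-1}\circ F_{Z_2}$ is regularly varying with some index $q>0$, and $W_j$ has mass $a_j/q$. It follows that
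$$(a_1+a_2)/q\le\beta\le a_1+a_2.$$
So $q\ge1$. If $q=1$, then $\nu'$ is carried by the axes and the diagonal.

*Step 3: the equality case.* If $q=1$, we can write $Y=(W_0+W_1,W_0+W_2)$ in law, with independent $W_j$. Put
$$m(x)=\mathbb E[Z_0\mid Z_0+Z_1\le x]>0,\qquad\tilde m(x)=\mathbb E[W_0\mid W_0+W_1\le\psi(x)].$$
Fix $y>0$ and let $x\to0$. A first-order expansion in each representation gives
$$\begin{aligned}\mathbb P(X_2\le y\mid X_1\le x)&=F_{Z_2}(y)-m(x)\big(f_{Z_2}(y)+o(1)\big)\\&=F_{W_2}(\psi(y))-\tilde m(x)\big(f_{W_2}(\psi(y))+o(1)\big).\end{aligned}$$
Since $F_{Z_2}=F_{W_2}\circ\psi$, the ratio $\tilde m(x)/m(x)$ tends to $\psi'(y)$. This ratio does not depend on $y$, so $\psi$ is linear. The claim is proved.

*Higher dimensions.* Masses add over independent blocks, so we may suppose that there is one block. A relation of the form (4) links the maps of any dependent pair. This follows from the claim if the pair is not comonotonic, and from proportionality if it is.

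Each class of proportional coordinates is a proper subset of the connected dependence graph. Hence every coordinate belongs to a dependent pair that is not comonotonic. All $\varphi_j$ therefore have the same index $q\ge1$, and all are linear if $q=1$. Equation (2) gives the inequality and its equality case.

If $Y$ is also a finite gamma convolution, the inequality holds in both directions, which proves the last assertion. ∎

A condition on the scales can exclude the twins of smaller mass as well.

**Property 3.2.2 (A criterion for rigidity).** *Let $X$ be a finite gamma convolution with one block, whose scale matrix has an invertible $2\times2$ submatrix with positive entries. Then every twin is a rescaling of $X^q$ for some $q\ge1$. If moreover the cone generated by the scales has dimension $d$ and has a facet whose inner normal has two negative coordinates, then $X$ is rigid.*

*Proof.* Theorem 3.1.1 applies to one pair of coordinates, and the relations (4) propagate the power to the others. Theorem 3.2.1 gives $q\ge1$.

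Let $v$ be the inner normal, with $v_1,v_2<0$. Let $x$ be a relative interior point of the facet. Its coordinates are positive, because the facet is not in a coordinate hyperplane. Near $x^q$, the support of $X^q$ is $\{\sum_jv_jy_j^{1/q}\ge0\}$. If $q>1$, take two nearby boundary points that differ only in $(y_1,y_2)$. By strict concavity of $y^{1/q}$, their midpoint is outside the support. This contradicts Property 2.1.2(1). ∎

For example, the scales $(1,2,3)$, $(2,1,3)$, $(1,1,3)$ give a rigid law for all shapes.

### 3.3 Consistency of a rank-based estimator

**Property 3.3.1 (Consistency).** *Let $\Theta$ be a weakly compact set of non-degenerate finite gamma convolution laws with unit marginal means, and let $X\sim P_0\in\Theta$. We observe $N$ independent copies of $X$ after an unknown strictly increasing transformation of each coordinate. Let $C_N$ be their empirical copula, and let $C_P$ denote the copula of $P$. Then any minimizer $P_N\in\Theta$ of $\|C_N-C_P\|_\infty$ converges weakly to $P_0$, almost surely.*

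*Proof.* The map $P\mapsto C_P$ is continuous, and it is injective on $\Theta$ by Theorem 3.2.1. By compactness its inverse is continuous. Finally, $\|C_{P_N}-C_{P_0}\|_\infty\le2\|C_N-C_{P_0}\|_\infty\to0$ almost surely. ∎

### 3.4 Rigidity of a generic law

The class $\mathcal G_d$ consists of the laws in $\overline{\mathcal G}_d$ that charge every neighborhood of $0$ and have no null coordinate. It is thus a dense $G_\delta$ subset of $\overline{\mathcal G}_d$, and a Baire space for the weak topology.

**Theorem 3.4.1 (Generic rigidity).** *For $d\ge2$, the rigid laws contain a dense $G_\delta$ subset of $\mathcal G_d$.*

*Proof.* For rationals $0<a<b<c<1$, put $\delta=\min(a,1-c)/3$ and
$$\rho(h)=\frac{h(c)-h(b)}{h(b)-h(a)}.$$
Write $g_k$ and $h_k$ for the marginal quantile functions of a law and of a twin. If the twin is not a rescaling, then $\rho(h_j)\ne\rho(g_j)$ for some $j,a,b,c$. So the non-rigid laws are covered by countably many sets $\mathcal N$, indexed by $j,a,b,c$ and an integer $m$, each defined by the existence of a twin with
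$$h_k(1-\delta)\le m\ \text{ and }\ h_k(b)-h_k(a)\ge1/m\ \text{ for all }k,\qquad|\rho(h_j)-\rho(g_j)|\ge1/m.\tag{5}$$
We show that the closure $\overline{\mathcal N}$ has empty interior in $\overline{\mathcal G}_d$. We may take $j=1$.

Call a finite gamma convolution *regular* if all entries of its scale matrix are positive and its first two coordinates are not proportional. Such laws are dense. The support of $(X_1,X_2)$ is then a cone $K=\{\lambda x_1\le x_2\le\lambda'x_1\}$ with $0<\lambda<\lambda'<\infty$.

*Step 1: if $X\in\overline{\mathcal N}$ is regular, there is $q\ge1$ such that*
$$(X_1^q,X_2^q)\in\mathcal G_2,\qquad\rho(g_1^q)\le m^2,\qquad|\rho(g_1^q)-\rho(g_1)|\ge1/m.\tag{6}$$

Take laws in $\mathcal N$ converging to that of $X$, with twins satisfying (5), and keep only the first two coordinates. By Helly's theorem, along a subsequence the quantile functions of the twins converge pointwise to nondecreasing functions $h_k:(0,1)\to[0,\infty]$. These still satisfy (5). The copulas also converge. Hence the twins converge in law, on $[0,\infty]^2$, to $h(U)$, where $U_k=F_{X_k}(X_k)$.

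We must rule out a loss of mass at infinity. The event $A$ that both coordinates of $h(U)$ are finite has probability at least $1-2\delta$. Let $Q$ be the law of $h(U)$ given $A$. For $t>0$, the tilt of $Q$ by $e^{-t|y|}$ is the limit of the tilted twins, so it belongs to $\overline{\mathcal G}_2$. Letting $t\to0$ gives $Q\in\overline{\mathcal G}_2$.

The event $A$ meets both $\{U_k<a\}$ and $\{U_k>b\}$ with positive probability. By (5), no marginal of $Q$ is a point mass. So $Q$ is the translate, by some $y^0$, of a law in $\mathcal G_2$. Write $h(U)=y^0+\varphi(X)$.

Up to a null set, $A=\{X_1<x_1^*,X_2<x_2^*\}$, where $x_k^*\le\infty$ is the right endpoint of the law of $X_k$ given $A$. The distribution function of this law is continuous and strictly increasing on $(0,x_k^*)$. Hence $\varphi_k$ is a homeomorphism from $(0,x_k^*)$ onto $(0,\infty)$.

Thus $\varphi$ maps the part of $K$ in the open box $(0,x_1^*)\times(0,x_2^*)$ onto the part of a convex cone in $(0,\infty)^2$. Each of the two boundary segments of $K$ is therefore mapped onto an interior ray. Both coordinates tend to infinity along such a ray, so $x_2^*=\lambda x_1^*=\lambda'x_1^*$. This forces $x_1^*=x_2^*=\infty$.

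So $\varphi(X)$ is a twin of $(X_1,X_2)$. By Property 3.2.2, $h_k=y^0_k+c_kg_k^q$ with $q\ge1$. Since $\rho$ is invariant under affine maps, (5) gives (6).

*Step 2: a contradiction for translated laws.* Suppose that $\overline{\mathcal N}$ has an interior point. Then it contains a neighborhood of the law of $X+v$, for some regular $X$ and some small $v\in(0,\infty)^d$ with $v_2\ne\lambda v_1$. The vectors $X+vG_n/n$, with $G_n$ independent of $X$, are regular and converge to $X+v$. For large $n$ they satisfy (6) with exponents $q_n$.

Since $\rho(g^q)\ge(g(c)/g(b))^q-1$, the $q_n$ are bounded. Let $q$ be a limit point. The last inequality in (6) gives $q\ne1$, and
$$\big((X_1+v_1)^q,(X_2+v_2)^q\big)\in\overline{\mathcal G}_2.$$
The support of this vector must be a translated convex cone. But its boundary contains the curve $r\mapsto((v_1+r)^q,(v_2+\lambda r)^q)$, whose slope $\lambda\big((v_2+\lambda r)/(v_1+r)\big)^{q-1}$ is strictly monotone. This is a contradiction, and Baire's theorem finishes the proof. ∎

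## 4 Investigation of sharpness

### 4.1 Twins of every smaller mass

The order statistics of two independent unit exponentials have the law of $(E_1/2,\ E_1/2+E_2)$. This is a non-degenerate finite gamma convolution of mass $2$. The order statistics of any continuous sample of size two have the same copula.

**Theorem 4.1.1 (Gamma order statistics).** *Let $Y=(\min(G_a,G_a'),\max(G_a,G_a'))$, where $G'_a$ is an independent copy of $G_a$. Then $Y\in\mathcal G_2$ if and only if $a\le1$, and in that case $\theta(Y)=2a$. Hence the masses of the twins of $(E_1/2,E_1/2+E_2)$ fill exactly $(0,2]$.*

*Proof.* Since $|Y|=G_{2a}$ in law, the mass can only be $2a$. Theorem 3.2.1 excludes $a>1$.

Let $a\le1$. We read the Thorin measure from the boundary argument of a Laplace transform, as in [5, Chapter 3]; see [4] for related gamma scale mixtures. Substituting $y_1=vy_2$ in the joint density gives
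$$L_Y(t)=C\,(1+t_2)^{-2a}\,\Phi\Big(\frac{1+t_1}{1+t_2}\Big),\qquad\Phi(z)=a\int_0^1\frac{v^{a-1}\,dv}{(1+zv)^{2a}}.\tag{7}$$
By Pfaff's transformation,
$$\Phi(z)=a(1+z)^{-a}\int_0^1v^{a-1}\Big(1-\frac{vz}{1+z}\Big)^{a-1}dv.$$
For $\Im z>0$, the last integrand has its argument in $[0,(1-a)\pi]$. So $\Phi$ has no zero there, and $-a\pi\le\arg\Phi\le(1-a)\pi$.

On $(-1,\infty)$ the argument is $0$. For $x>1$, use $\Phi(z)=az^{-a}\int_0^z\zeta^{a-1}(1+\zeta)^{-2a}d\zeta$ and deform the path through infinity. With $B$ the beta function, this gives
$$\arg\Phi(-x+i0)=-\pi a+\arg\big(B(a,a)+e^{i\pi(1-a)}J(x)\big),\qquad J(x)=\int_x^\infty\frac{y^{a-1}\,dy}{(y-1)^{2a}}.$$
This function of $x$ is nonincreasing and tends to $-\pi a$. It is also nonpositive. For $a\ge1/2$ it is at most $\pi(1-2a)$, and for $a<1/2$ it starts from $0$, since $\Phi$ is continuous and positive at $-1$. It therefore equals $-\pi\sigma([1/x,1])$ for a positive measure $\sigma$ of mass $a$ on $(0,1]$.

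The functions $\ln\Phi(z)$ and $-\int\ln(1+zv)\,\sigma(dv)$ have bounded imaginary parts with the same boundary values almost everywhere, and both vanish at $0$. So they are equal. By (7) and $L_Y(0)=1$,
$$-\ln L_Y(t)=a\ln(1+t_2)+\int\ln\Big(1+\frac{vt_1+t_2}{1+v}\Big)\sigma(dv),$$
which has the form (1). ∎

### 4.2 Powers and Clayton copulas

For $\kappa>0$, the distribution function
$$F_\kappa(x)=(1+1/x_1+\dots+1/x_d)^{-\kappa}$$
has the Clayton copula with parameter $1/\kappa$. This law is infinitely divisible for maxima, and high powers make sums close to maxima. This suggests the following result.

**Theorem 4.2.1 (Powers do occur).** *For $d\ge2$ and $\kappa>0$, there is $q_0$ with the following properties.*

1. *If $X\sim F_\kappa$, then $X^q\in\mathcal G_d$ for all $q\ge q_0$.*
2. *Let $d=2$ and $q,q'\ge q_0$. There is a vector $X$, whose density is singular on exactly two interior rays, such that $X^q$ and $X^{q'}$ both belong to $\mathcal G_2$.*

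Point 2 shows that the power cannot be removed from Theorem 3.1.1. The proof relies on a deconvolution criterion. Let
$$k(w)=\frac{d!\,e^{w_1+\dots+w_d}}{(1+\sum_je^{w_j})^{d+1}},\qquad\hat k(\xi)=\Gamma\Big(1-i\sum_j\xi_j\Big)\prod_j\Gamma(1+i\xi_j)$$
be the density of $(\ln(E_j/E_0))_{1\le j\le d}$ and its Fourier transform. Put $k_q(w)=q^dk(qw)$. Since $|\partial_j\ln k|\le d$,
$$k(w-v)\le e^{d|v|}k(w).\tag{8}$$
On functions of $z=(z_0,\dots,z_d)$, let $\mathcal D=(-1)^d\prod_{j=0}^dz_j\partial_{z_j}$.

**Lemma 4.2.2 (Deconvolution criterion).** *Let $Y$ be a positive random vector such that*
$$V(z)=\kappa\ln z_0-\ln L_Y\big((z_1/z_0)^q,\dots,(z_d/z_0)^q\big)$$
*extends continuously to $\mathbb R_+^{d+1}\setminus\{0\}$. Put $h(w)=(\mathcal DV)(1,e^w)$. If $h=k_q*p$ for a nonnegative function $p$ with exponential decay, then $Y\in\mathcal G_d$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.2.1.* If $X$ has distribution function $F$, then
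$$L_{X^q}(t)=\mathbb P(t_jX_j^q\le E_j\text{ for all }j)=\mathbb E\,F\big((E_1/t_1)^{1/q},\dots,(E_d/t_d)^{1/q}\big).\tag{9}$$

*Point 1.* For $Y=X^q$, equation (9) gives $V=-\ln\Psi$ with
$$\Psi(z)=\mathbb E\Big[\Big(z_0+\sum_{j=1}^dE_j^{-1/q}z_j\Big)^{-\kappa}\Big].$$
This function is positive and continuous on $\mathbb R_+^{d+1}\setminus\{0\}$.

Consider the compact set of complex $z$ with $|z|=1$ and $|\Im z_j|\le\Re z_j$ for all $j$. On it, the sum inside the expectation has real part at least $\min(1,\min_jE_j^{-1/q})/\sqrt2$. By dominated convergence, as $q\to\infty$, $\Psi$ and its derivatives of order at most $d+1$ converge there uniformly to those of $(\sum_jz_j)^{-\kappa}$. By homogeneity, $h$ is holomorphic for large $q$ and
$$h=\kappa k\,(1+o(1))\quad\text{uniformly on the tube }|\Im w_j|<\pi/4.$$
On this tube, $|k(w)|\le Ck(\Re w)$.

Put $\delta=1/(d+1)$, and let $h^\sharp$ be the average of $h(\cdot+iy)$ over $y\in\{\pm\delta\}^d$. Then $|h^\sharp|\le Ck$, and the Fourier transform of $h^\sharp$ is $\hat h(\xi)\prod_j\cosh(\delta\xi_j)$. Define $r_q$ by
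$$\hat r_q(\xi)=\frac{1/\hat k(\xi/q)-1}{\prod_j\cosh(\delta\xi_j)}.$$
This function is holomorphic for $|\Im\xi_j|\le d+1$ and tends to $0$ pointwise. By Stirling's formula, it is bounded there by $Ce^{-\delta|\Re\xi|/2}$ for all large $q$. Shifting contours gives $|r_q(v)|\le o(1)e^{-(d+1)|v|}$.

Set $p=h+r_q*h^\sharp$. Then $\hat p(\xi)=\hat h(\xi)/\hat k(\xi/q)$, so $p$ is real and $k_q*p=h$. By (8), $p=\kappa k\,(1+o(1))$ uniformly. Lemma 4.2.2 applies for large $q$.

*Point 2.* Fix an integer $M\ge\kappa+1$, and increase $q_0$ so that $q_0>\max(12,M+3)$. Put
$$F(e^{-w})=F_\kappa(e^{-w})+\eta H(w),\qquad H(w)=e^{-(w_1+w_2)^2}\big(1-(w_1-w_2)^2\big)_+^8.$$
The mixed derivative of $F_\kappa(e^{-w})$ is at least $ce^{-C|w|}$, while $H$ and $\partial_1\partial_2H$ have Gaussian decay. So $F$ is a distribution function for small $\eta>0$. Its density is singular exactly on the rays $x_2=e^{\pm1}x_1$. It suffices to fix $q\ge q_0$ and prove that $X^q\in\mathcal G_2$ for all small $\eta$, where $X\sim F$.

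By (9), the perturbation subtracts from $V$ the function
$$g(w)=\ln(1+\eta f(w)),\qquad f(w)=\frac{H_q(w)}{\Psi(1,e^w)},\qquad w_j=\ln(z_j/z_0),$$
where $\hat H_q(\xi)=\hat H(\xi)\,\Gamma(1+i\xi_1/q)\,\Gamma(1+i\xi_2/q)$. We estimate $g$ in the space $\mathcal A$ with norm
$$\|u\|=\int|\hat u(\xi)|\,(1+|\xi|)^3\exp\Big(\frac{\pi}{2q}\big(|\xi_1|+|\xi_2|+|\xi_1+\xi_2|\big)\Big)d\xi.$$
The weight is submultiplicative, so $\mathcal A$ is a Banach algebra under pointwise products.

For $|y_j|\le M+3$, we have
$$|\hat H(\xi-iy)|\le Ce^{-(\xi_1+\xi_2)^2/16}(1+|\xi_1-\xi_2|)^{-9},$$
and each gamma factor at $\xi-iy$ is $O\big((1+|\xi_j|)^{3/2}e^{-\pi|\xi_j|/(2q)}\big)$. Hence the functions $e^{\langle y,w\rangle}H_q$ are bounded in $\mathcal A$.

The function $(\cosh w_1\cosh w_2)^{-M}/\Psi(1,e^w)$ is holomorphic and $O(e^{-|\Re w|})$ on the tube. Its Fourier transform is therefore $O(e^{-\pi|\xi|/5})$, and it also belongs to $\mathcal A$. Expanding $(\cosh w_1\cosh w_2)^M$ into exponentials, we find that $e^{\langle y,w\rangle}f$ is bounded in $\mathcal A$ for $|y_j|\le3$. The logarithmic series then gives
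$$\|e^{\langle y,w\rangle}g\|=O(\eta)\quad\text{uniformly for }|y_j|\le3.\tag{10}$$

In particular $g$ vanishes at infinity, so $V$ keeps its continuous extension. The perturbation adds $h_1=(\partial_1+\partial_2)\partial_1\partial_2g$ to $h$. Define the real function $p_1$ by $\hat p_1(\xi)=\hat h_1(\xi)/\hat k(\xi/q)$.

We have $|\Gamma(\sigma+i\tau)|\ge ce^{-\pi|\tau|/2}$ for $1/2\le\sigma\le3/2$. With (10), this shows that $\hat p_1$ is holomorphic for $|\Im\xi_j|<3$, with $L^1$ norm $O(\eta)$ on each plane $\Im\xi=y$. Shifting contours and using (8), we get
$$|p_1(v)|\le C\eta e^{-2|v|}\le C'\eta\,k(v).$$
Thus $p+p_1\ge0$ for small $\eta$, and Lemma 4.2.2 applies. ∎

**Remark 4.2.3 (The survival Clayton copula).** The survival Clayton copula, used as a test case in [13], is the copula of no law in $\mathcal G_2$. More generally, suppose that the copula of $X\in\mathcal G_2$ is bounded by $Cu_1u_2$. By (9), $L_X(t,t)\le CL_{X_1}(t)L_{X_2}(t)$. But
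$$\ln\frac{L_X(t,t)}{L_{X_1}(t)L_{X_2}(t)}=\int\ln\Big(1+\frac{s_1s_2t^2}{1+|s|t}\Big)\nu(ds)$$
tends to infinity with $t$ unless $X_1$ and $X_2$ are independent.

## 5 Conclusion

In the Thorin class the marginals are usually a function of the copula, which accounts for the difficulty noticed in [13]. This holds among all non-degenerate finite gamma convolutions, whatever their numbers of factors, and for a generic law of the whole class. In the finite case, ranks are enough to estimate the full model up to units.

Three questions remain open here. We have no rate for the rank-based estimator. We do not know whether a *finite* bivariate gamma convolution with two charged interior rays can have a power $q>1$ in $\mathcal G_2$, since the examples of Theorem 4.2.1 have diffuse Thorin measures. Finally, we have no complete description of the twins of a law whose density is singular on at most one ray.

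## Appendix A Proofs of auxiliary results

*Proof of Property 2.1.2.* The law (1) is infinitely divisible with no drift. Its Lévy measure is the image of $r^{-1}e^{-r}dr\,\nu(ds)$ by $(r,s)\mapsto rs$. The support of such a law is the closed additive semigroup generated by $0$ and the support of its Lévy measure [16, §24], which gives point 1. Tilting replaces each scale $s$ by $s/(1+\langle s,t\rangle)$, which gives point 2.

If $\theta<\infty$, write $X=\int s\,\gamma(ds)$, where $\gamma$ is a gamma random measure with shape $\nu$. Its total mass $G_\theta$ is independent of its normalization [11], so $X=G_\theta M$. By dominated convergence, $L_X(t,\dots,t)$ is regularly varying at infinity with index $-\theta$, and Karamata's Tauberian theorem applies. If $\theta=\infty$, then $X$ has summands of arbitrarily large finite mass. This proves point 3.

For point 5, use
$$|\mathbb Ee^{i\langle\xi,X\rangle}|=\exp\Big(-\frac12\int\ln(1+\langle s,\xi\rangle^2)\,\nu(ds)\Big).$$
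Restrict the integral to a compact set of mass greater than $b$ on which $\langle s,\xi_0\rangle\ne0$. This gives the bound $C|\xi|^{-b}$ in a cone around $\xi_0$. Convolution with the Schwartz function $\hat\chi$ preserves it in a smaller cone.

For a marginal of finite mass, point 4 follows from the gamma mixture in point 3. For infinite mass, the density is smooth by point 5. It is positive because the law is the convolution of a law of finite mass with a law whose support contains $0$. ∎

*Proof of Lemma 3.1.3.* Let $u$ span the ray, let $Tu$ be the summand of $X$ given by the restriction of $\nu$ to it, and take $0\ne\xi\perp u$. For real $a,b$, the moduli of $1-ia$ and $1-i(a+b)$ differ by a factor of at most $1+|b|$. Hence, with $P$ the law of $X$,
$$\Big|\frac{\hat P(\zeta+\tau\xi)}{\hat P(\tau\xi)}\Big|\le\exp\int\ln(1+|s||\zeta|)\,\nu(ds)\le C(1+|\zeta|)^\theta.$$
By dominated convergence with respect to the finite measure $\nu$, this ratio tends to $\mathbb Ee^{iT\langle\zeta,u\rangle}$ as $\tau\to\infty$. Fourier inversion then gives, for every test function $\chi$,
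$$\widehat{\chi P}(\tau\xi)/\hat P(\tau\xi)\longrightarrow\mathbb E\chi(Tu).$$
The limit is positive if $\chi\ge0$ is non-zero at a point of the ray. Since $|\hat P(\tau\xi)|\ge c\tau^{-\theta}$ for $\tau\ge1$, the measure $\chi P$ is not smooth. ∎

*Proof of Lemma 4.2.2.* Put
$$\tilde V(z)=\frac1q\int\ln\Big(z_0^q+\sum_{j=1}^de^{-qv_j}z_j^q\Big)p(v)\,dv.$$
Differentiation gives $(\mathcal D\tilde V)(1,e^w)=k_q*p(w)$. So $U=V-\tilde V$ is continuous on $\mathbb R_+^{d+1}\setminus\{0\}$, satisfies $U(\lambda z)=U(z)+c\ln\lambda$ for some $c$, and has $\partial_0\cdots\partial_dU=0$ in the interior. Therefore $\Delta_0\cdots\Delta_dU=0$, where $\Delta_j$ is the difference between the values at $z_j'$ and at $z_j$.

Let $e_0,\dots,e_d$ be the basis vectors. As $z_j'\to\infty$, the value of $U$ is $c\ln z_j'+U(e_j)+o(1)$, and any difference in another variable cancels the first two terms. We can thus remove the factors $\Delta_j$ one at a time, until any chosen one remains. Hence $U$ is constant, equal to $U(e_0)=0$. This is (1), with $\nu$ the image of $q^{-1}p(v)\,dv$ by $v\mapsto e^{-qv}$. ∎
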